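# When do common random numbers synchronize Gibbs samplers for regression with Half-t priors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider couplings of the blocked Gibbs sampler for linear regression with Half-$t(\nu)$ shrinkage priors. In experiments these couplings meet much sooner for $\nu=2$ than for the Horseshoe ($\nu=1$), which has been offered as a reason to change the prior. We ask whether such meeting times reflect the sampler or only the way random numbers are shared, and study Gaussian designs with $n$ proportional to $p$. If the local precisions are sampled exactly, every coupling that draws the coefficients from common Gaussian random numbers needs $e^{cp}$ iterations. This holds for all $\nu\ge1$, even on designs where the sampler has a dimension-free spectral gap. If they are updated by one slice step, we find a transition in the null model with a small fixed global scale. The two-scale coupling needs exponential time for the Horseshoe and $O(\log p)$ iterations for $\nu\ge2$, while the one-scale coupling always needs exponential time. A different matrix square root in the Gaussian step leaves the sampler unchanged and gives $O(\log p)$ for every $\nu\geq 1$.

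## 1 Introduction

### 1.1 Meeting times in high dimensions

Two copies of a Markov chain that are made to meet yield unbiased estimators (Jacob et al., 2020) and computable bounds on the distance to stationarity (Biswas et al., 2019). A short meeting time is evidence that the sampler is fast. A long one may be the fault of either the sampler or the coupling. The distinction matters when meeting times are used to choose between statistical models.

### 1.2 Shrinkage regression with Half-$t(\nu)$ priors

For a design $X\in\mathbb R^{n\times p}$ and $\nu\ge1$, consider the model

$$y\sim\mathcal N(X\beta,\sigma^2I),\qquad \beta_j\sim\mathcal N\big(0,\sigma^2/(\xi\eta_j)\big),\qquad \eta_j^{-1/2}\sim t_+(\nu).$$

Biswas, Bhattacharya, Jacob and Johndrow (2022), henceforth BBJJ, coupled an extension of the Gibbs sampler of Johndrow et al. (2020) for this model. In their experiments a *one-scale* coupling deteriorates exponentially with $p$. A *two-scale* coupling based on common random numbers (CRN) does far better, and improves by orders of magnitude when $\nu$ is raised above one. They left the gap between the two couplings as an open problem, proposed proving that CRN contracts, and noted that another coupling might suit the Horseshoe better. We ask: *can CRN fail to synchronize these chains although they mix quickly, and is it $\nu$ that decides?*

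The existing theory does not answer this. The meeting-time bounds of BBJJ degrade exponentially in $p$, and the geometric ergodicity results of Bhattacharya et al. (2022) are qualitative. For Gaussian targets, Ceriani et al. (2024) proved that two-scale couplings of blocked Gibbs samplers match the relaxation time up to logarithmic factors. Sixta and Rosenthal (2026) give conditions under which CRN is an optimal coordinatewise coupling.

Gaps between coupling and mixing are known for other chains (Kumar and Ramesh, 2001), and are studied in physics as damage spreading (Bernard et al., 2010). Teramae and Kuramoto (2001) argued that fluctuating local expansion rates make globally coupled systems very sensitive to small perturbations. A related mechanism drives our result on the Horseshoe.

### 1.3 Our contribution

We prove the following bounds on the meeting time, for every fixed ratio $n/p$.

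| Update of $\eta$ | Coupling | Horseshoe | $\nu\ge2$ |
|---|---|---|---|
| exact | any, with CRN for $\beta$ | $\ge e^{cp}$ | $\ge e^{cp}$ |
| slice | one-scale | $\ge e^{cp}$ | $\ge e^{cp}$ |
| slice | two-scale | $\ge e^{cp}$ | $O(\log p)$ |
| slice | two-scale, symmetric draw of $\beta$ | $O(\log p)$ | $O(\log p)$ |

The first row (Section 2) concerns the sampler that BBJJ analyze. It allows signal and noise, and random $\xi$ and $\sigma^2$. The other rows (Section 3) concern the slice update that they implement, and are proved for $y=0$ and a large fixed $\xi$. To our knowledge these are the first lower bounds on the meeting times of these couplings. Proofs are in Appendix A.

## 2 Couplings of the exact Gibbs sampler

### 2.1 The sampler

Write

$$s=\tfrac{1+\nu}2,\quad G=X^TX,\quad b=\beta/\sigma,\quad R_j=\xi\eta_j,\quad m_j=\xi b_j^2/2,$$

and let $R=\mathrm{Diag}(R_j)$ and $M=I+XR^{-1}X^T$. One iteration has four steps.

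1. Update the $\eta_j$ independently, targeting $p(\eta\mid m_j)=g_\nu(\eta)e^{-m_j\eta}/Z(m_j)$, where $g_\nu(\eta)=\eta^{-1}\{\nu\eta/(1+\nu\eta)\}^s$.
2. Update $\xi$ by any kernel that preserves its posterior law given $\eta$.
3. Draw $\sigma^2\sim\mathrm{InvGamma}\big((a_0+n)/2,(b_0+y^TM^{-1}y)/2\big)$, where $a_0,b_0>0$ are the prior parameters. This step is skipped if $\sigma^2$ is fixed.
4. Draw $b\sim\mathcal N(\mu,\Omega)$, where $\Omega=(G+R)^{-1}$ and $\mu=\Omega X^Ty/\sigma$.

The *exact sampler* draws from $p(\cdot\mid m_j)$ in Step 1. The *slice sampler* takes independent uniforms $V,W$ for each component and sets

$$T=\frac{(1+\nu\eta)V^{-1/s}-1}{\nu},\qquad \eta^+=\frac1m\Gamma_s^{-1}\big(W\,\Gamma_s(mT)\big).\tag{1}$$

Here $\Gamma_s$ is the $\mathrm{Gamma}(s,1)$ distribution function, and a superscript $+$ marks the next iteration. For Step 4, BBJJ use the algorithm of Bhattacharya et al. (2016). By Woodbury's identity, its output is the *standard draw*

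$$b=\mu+\Omega(R^{1/2}r-X^Tr'),\qquad r\sim\mathcal N(0,I_p),\quad r'\sim\mathcal N(0,I_n).\tag{2}$$

### 2.2 Gaussian couplings

Two chains start independently from the prior, and one is advanced by $L\ge0$ iterations. We count time from that point, mark the second chain with tildes, and let $\tau$ be the first time at which the states coincide. All our bounds are uniform in $L$.

We call a coupling *Gaussian* if, conditionally on everything generated earlier in both chains,

- each step of each chain has its prescribed law, and
- the pair $(b,\tilde b)$ drawn in Step 4 is jointly Gaussian.

Steps 1–3 may be coupled in any way. Step 4 may use CRN with (2), with a Cholesky factor or with any other square root, or it may use the optimal transport map. The one-scale, two-scale and switch-to-CRN couplings of BBJJ are all Gaussian.

### 2.3 Exponential meeting times

Unless stated otherwise, $n=\lceil\lambda p\rceil$ for a fixed $\lambda>0$, and the entries of $X$ are independent $\mathcal N(0,1/n)$. Let $\bar d_t=\sum_j|\log m_j-\log\tilde m_j|$ at time $t$. This is the distance in which BBJJ proposed to prove contraction.

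**Theorem 2.1.** *Fix $\lambda,\sigma_*,K_*>0$ and $\nu\ge1$, and let the prior of $\xi$ be supported in a fixed interval $[\xi_-,\xi_+]\subset(0,\infty)$. Let $y\sim\mathcal N(X\beta_*,\sigma_*^2I)$ with $\|\beta_*\|^2\le K_*p$. There is $c>0$ such that, with probability tending to one over $(X,y)$, every Gaussian coupling of the exact sampler satisfies*

$$\mathbb P(\tau\le t)\le\mathbb P\Big(\min_{i\le t}\bar d_i\le cp\Big)\le(t+1)e^{-cp}\qquad\text{for all }t\ge0.$$

The cause is the pole of the prior at zero. If a fraction $\delta$ of the local precisions disagree, Step 4 perturbs a constant fraction of all coefficients by at least about $\sqrt\delta$. For coefficients that close to zero, this is a large relative change. Because of the pole, the laws of their local precisions then differ by a logarithmic amount in total variation. For small $\delta$, this creates more disagreements than there were before.

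The next result shows that slow mixing is not the explanation.

**Theorem 2.2.** *Fix $\nu\ge1$, $\xi$ and $\sigma^2$. There are $\varepsilon_*,c>0$ such that, for all $n$, $p$, $y$ and every design with $\|G-I\|\le\varepsilon_*$, the $\eta$-chain of the exact sampler has spectral gap at least $c$.*

Both theorems apply when $\xi,\sigma^2$ are fixed and $\lambda$ is large. By the proof of Lemma A.2, the prior then has density at most $e^{Cp}$ with respect to the posterior, outside a set of prior probability $e^{-p}$. So the sampler converges in $O(p)$ iterations. Yet the $L$-lag bound on total variation is at least $\mathbb P(\tau>t)$, and stays uninformative for exponentially long.

## 3 Couplings of the slice sampler

### 3.1 Coupling strategies

We recall the two couplings of (1) from BBJJ. Both use CRN in Step 4.

The *one-scale* coupling treats the components independently. It shares $V$ and couples the two truncated Gamma laws maximally, with independent residuals. Let $d$ be the conditional probability that this update gives $\eta^+\ne\tilde\eta^+$.

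The *two-scale* coupling fixes a threshold $d_0\in(0,1)$. It applies the one-scale update if $d\le d_0$, and otherwise shares both $V$ and $W$. We take $d$ to be evaluated exactly.

As an alternative to (2), we propose the *symmetric draw*

$$b=\mu+S(I+F)^{-1/2}r,\qquad S=(I+R)^{-1/2},\quad F=S(G-I)S.\tag{3}$$

Since $S(I+F)^{-1}S=\Omega$, this changes the coupling but not the sampler. It costs $O(p^3)$, the same order as (2) when $n$ is proportional to $p$.

### 3.2 Impact of the degree of freedom

**Theorem 3.1.** *There is a universal $\nu_0>1$ with the following property. Fix $\lambda>0$, $\nu\ge1$, $d_0\in(0,1)$ and $\sigma^2$. Let $y=0$, and fix $\xi\ge\xi_0(\lambda,\nu)$. There are $c,C>0$ such that, with probability tending to one over $X$, the slice sampler satisfies the following.*

*(a) The one-scale coupling, with either draw, has $\mathbb P(\tau\le t)\le(t+1)e^{-cp}$ for all $t$.*

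*(b) If $\nu\le\nu_0$, the two-scale coupling with the standard draw obeys the same bound.*

*(c) If $\nu\ge2$, the two-scale coupling with the standard draw has*
$$\mathbb P(\tau>CN\log p)\le d_0^N+N/p\qquad\text{for all integers }N\ge1.$$

*(d) For every $\nu\ge1$, the two-scale coupling with the symmetric draw obeys the bound in (c).*

Parts (a) and (c) give an exponential separation between the two couplings of BBJJ. Parts (b) and (c) give one between the two priors. Letting $L\to\infty$ in (d) shows that the sampler itself converges in $O(\log p)$ iterations for every $\nu$. In this model, the exponential disadvantage of the Horseshoe is therefore due to the coupling alone.

A slice step is smooth in $b_j$ at zero, so the mechanism of Theorem 2.1 is absent. Part (b) comes instead from the tail of the prior. In (2), the coefficient $b_j$ mixes two sources of noise in proportions that depend on $R_j$. When the two nearly cancel, a large local scale collapses and its relative error is amplified. Under a Cauchy tail, the error returns to a large scale often enough that the total second moment over such cycles diverges as $\xi\to\infty$ (Lemma A.7). The draw (3) uses essentially one source of noise per coefficient, which removes the amplification.

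## 4 Discussion

Choices that leave the posterior untouched can move the meeting time from logarithmic to exponential. Comparisons of priors through meeting times should therefore be repeated over several couplings. Our theorems do not cover the experiments of BBJJ themselves, and three questions remain.

1. *General data.* Does Theorem 3.1 hold for a noisy response and a half-Cauchy global scale? Very sparse signals, for which $\xi$ grows with $p$, lie outside both Theorems 2.1 and 3.1.
2. *The critical degree of freedom.* Our $\nu_0$ is not explicit. Is there a single threshold in $(1,2)$?
3. *The exact sampler.* Is there an implementable coupling that meets quickly in the setting of Theorem 2.2? By Theorem 2.1 it cannot be Gaussian.

## A Proofs

Throughout, $p$ is large, and $c,C$ are positive constants that do not depend on $p$, $t$ or $L$. An event is *overwhelmingly likely* if it fails with probability at most $e^{-cp}$. Statements about the law of $(b,\tilde b)$ are conditional on everything generated before it. For a chain still in its initial state, $b\sim\mathcal N(0,R^{-1})$ and we set $\mu=0$.

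### A.1 Initial technical results

**Lemma A.1** (Design). *There is $\kappa=\kappa(\lambda)\in(0,1)$ such that, for each sufficiently small fixed $\theta>0$, with probability tending to one:*

*(i) $\|G\|\le1/\kappa$;*

*(ii) $\|G_{JU}v\|\ge\kappa\|v\|$ for all $v$ and all disjoint $J,U$ with $|J|\ge p/20$ and $|U|\le\kappa p$;*

*(iii) $\|G_{UU}-I\|\le\theta^{1/3}$ whenever $|U|\le3\theta p$.*

*Proof.* We have $\|X_U\|\le1+\sqrt{|U|/n}+x$, and the least singular value of $X_U$ is at least $1-\sqrt{|U|/n}-x$, except with probability $2e^{-nx^2/2}$ (Davidson and Szarek, 2001). This gives $\|G\|\le C$. A union bound over $e^{Cp\theta\log(1/\theta)}$ sets gives (iii).

For fixed $J,U$ and a unit vector $v$, $\|G_{JU}v\|^2$ has the law of $\chi_n^2\chi^2_{|J|}/n^2$, with independent factors. Since $\mathbb P(\chi_k^2\le xk)\le(ex)^{k/2}$, there is $c$ with $\mathbb P(\|G_{JU}v\|\le2c)\le9^{-p}$. For small $\kappa$, the unit sphere of $\mathbb R^U$ has a $(c/C)$-net with at most $2^p$ points. There are at most $3^p$ pairs $(J,U)$, so a union bound gives (ii). ∎

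We assume (i) and (ii) from now on, and set $u=\kappa^4/1000$. Given a constant $A$, call an index $j$ *regular* if $R_j,\tilde R_j\in[1/A,A]$ and $|\mu_j|,|\tilde\mu_j|\le A$. For such $j$, the variances of $b_j$ and $\tilde b_j$ lie in $[(A+1/\kappa)^{-1},A]$.

**Lemma A.2** (Regularity). *In the settings of Theorems 2.1 and 3.1, there is $A$ such that, at each time, it is overwhelmingly likely that at least $(1-u)p$ indices are regular.*

*Proof.* Consider one chain, indexed from its own start. Let $\pi_0$ be the prior of $(\eta,\xi)$, and let $\mathcal L$ be the density of $y$ given $(\eta,\xi)$. The pairs $(\eta_{t+1},\xi_t)$ form a Markov chain with initial law $\pi_0$ and invariant law proportional to $\mathcal L\pi_0$. Hence, for any sets $\mathcal A,\mathcal B$,

$$\mathbb P\big((\eta_{t+1},\xi_t)\in\mathcal B\big)\le\pi_0(\mathcal A^c)+\frac{\int_{\mathcal B}\mathcal L\,d\pi_0}{\inf_{\mathcal A}\mathcal L}.\tag{4}$$

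Put $\Phi=\sum_j\log(1+1/(\kappa R_j))$, so that $1\le\det M\le e^\Phi$. Since $\eta_j^{-1/4}$ has a finite prior mean,

$$\pi_0(\Phi\ge x)\le\exp\big(C\xi_-^{-1/4}p-x/4\big).\tag{5}$$

Take $\mathcal A=\{\Phi\le Cp\}$ with $\pi_0(\mathcal A^c)\le e^{-p}$. We may assume $\|y\|^2\le Cp$. Then $\mathcal L\ge e^{-Cp}$ on $\mathcal A$, as we see by restricting $\sigma^2$ to $[1,2]$ if it is random.

Let $\mathcal B$ be the event that more than $up/4$ of the $\eta_j$ lie outside $[1/A',A']$. If $\sigma^2$ is fixed, then $\mathcal L\le e^{Cp}$. Otherwise $y$ has a density bounded by $e^{Cp}$ and $\mathcal L$ integrates to one in $y$, so Markov's inequality applies. In both cases $\int_{\mathcal B}\mathcal L\,d\pi_0\le e^{Cp}\pi_0(\mathcal B)$ with probability tending to one over $y$, where $C$ does not depend on $A'$. Moreover

$$\pi_0(\mathcal B)\le2^p\,\pi_0\big(\eta_1\notin[1/A',A']\big)^{up/4}.$$

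So (4) is at most $2e^{-p}$ for large $A'$.

Finally, $\sum_jR_j\mu_j^2\le y^TM^{-1}y/\sigma^2$, because $y^TM^{-1}y=\min_v(\|y-Xv\|^2+v^TRv)$. The right side is at most $Cp$ if $\sigma^2$ is fixed, and at most a $\chi^2_{a_0+n}$ variable otherwise. For large $A$, it is therefore overwhelmingly likely that at most $up/4$ further indices have $|\mu_j|>A$. ∎

**Lemma A.3** (Concentration). *Let $(b,\tilde b)$ be jointly Gaussian. Let $J$ be a set of indices on which $1/R_j$, $1/\tilde R_j$, $|\mu_j|$ and $|\tilde\mu_j|$ are bounded by a constant. Let $\varphi_j:\mathbb R^2\to[0,1]$ belong to a fixed equicontinuous family. For each $\delta>0$, it is overwhelmingly likely that $\sum_{j\in J}\varphi_j(b_j,\tilde b_j)$ is at least its mean minus $\delta p$.*

*Proof.* Replace $\varphi_j(x)$ by its minorant $\inf_{x'}\{\varphi_j(x')+\ell\|x-x'\|\}$. For a large constant $\ell$, equicontinuity and tightness show that each mean drops by at most $\delta/2$. The new sum is $\ell\sqrt p$-Lipschitz. The covariance of $(b_J,\tilde b_J)$ has bounded norm, since $\Omega\preceq R^{-1}$. Gaussian concentration gives the claim. ∎

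Let $\varsigma_j$ be the conditional standard deviation of $\tilde b_j$ given $b_j$. Call the chains *$\varepsilon$-separated* if $\varsigma_j\ge\varepsilon$ for at least $up$ regular indices. At time zero $b$ and $\tilde b$ are independent, so the chains are $c$-separated on the event of Lemma A.2.

**Lemma A.4** (Disagreements spread). *Let $(b,\tilde b)$ be jointly Gaussian with marginal covariances $(G+R)^{-1}$ and $(G+\tilde R)^{-1}$. Suppose that at least $(1-u)p$ indices are regular. Suppose also that, for some $0<\delta\le u/2$, at least $\delta p$ indices satisfy*

$$|(1+R_k)^{-1}-(1+\tilde R_k)^{-1}|\ge h.$$

*Then the chains are $ch\sqrt\delta$-separated, where $c$ depends only on $\kappa$ and $A$.*

*Proof.* Let $x$ be the $\lceil up\rceil$-th largest $\varsigma_j$ among regular indices. We must show $h\sqrt\delta\le Cx$, so we may assume that $x$ is small. Let $U$ consist of the irregular indices, the regular ones with $\varsigma_j>x$, and $\lceil\delta p\rceil$ of the indices in the hypothesis. Then $|U|\le3up$. With $J=U^c$, the precision matrix of $b_J$ is

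$$\Pi=R_J+G_{JJ}-G_{JU}KG_{UJ},\qquad K=(G_{UU}+R_U)^{-1}.$$

The spectra of $\Pi$ and $\tilde\Pi$ lie in $[1/A,A+1/\kappa]$.

*Step 1: the precisions nearly agree up to scaling.* After centering, regress $\tilde b_j=b_j/d_j+e_j$ for $j\in J$. Then $\mathrm{Var}\,e_j\le x^2$ and $c\le|d_j|\le C$. With $D=\mathrm{Diag}(d_j)$,

$$\mathrm{Cov}(\tilde b_J)-\mathrm{Cov}(D^{-1}b_J)=\mathrm{Cov}(e,\tilde b_J)+\mathrm{Cov}(D^{-1}b_J,e).$$

Each row of the first term and each column of the second has norm at most $Cx$. Inverting the two covariance matrices gives

$$\|D\Pi D-\tilde\Pi\|_F\le Cx\sqrt p.\tag{6}$$

*Step 2: the scaling is nearly trivial on a large set.* On at least a quarter of $J$, the $d_j$ have a common sign and the $|d_j|$ lie on a common side of $1$. Replacing $D$ by $-D$ if necessary, take that sign to be positive. Sort these indices by $|d_j-1|$ and split them into $J_1,J_2,J_3$, each of size at least $p/20$. For some $x'\ge0$,

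$$|d_i-1|\ge x'\ge|d_j-1|\qquad(i\in J_1,\ j\in J_2\cup J_3).$$

We claim that $x'\le Cx$, and may assume $x'>0$. For $i\in J_1$ and $j\in J_2$,

$$d_id_j-1=(d_i-1)\max(d_j,1)(1+v_iw_j),\qquad v_i,w_j\in[0,1].$$

Above $1$, take $v_i=x'/(d_i-1)$ and $w_j=(d_j-1)/(x'd_j)$. Below $1$, take $v_i=x'd_i/(1-d_i)$ and $w_j=(1-d_j)/x'$.

The $(J_1,J_2)$ block of $D\Pi D-\tilde\Pi$ is $[(d_id_j-1)G_{ij}]$ plus a matrix of rank at most $2|U|$. Rescale its rows and columns. By (6), the matrix $B=[(1+v_iw_j)G_{ij}]$ is within Frobenius distance $Cx\sqrt p/x'$ of a matrix of that rank.

On the other hand $\|B\|\le2/\kappa$, and Lemma A.1(ii), applied to single columns, gives $\|B\|_F^2\ge\kappa^2p/20$. By the Eckart–Young theorem, the squared distance is at least

$$\kappa^2p/20-8|U|/\kappa^2\ge\kappa^2p/40.$$

This proves the claim.

*Step 3: the precisions nearly agree on $U$.* The $(J_2,J_3)$ block of (6) now gives $\|G_{J_2U}(K-\tilde K)G_{UJ_3}\|_F\le Cx\sqrt p$. Two applications of Lemma A.1(ii) give $\|K-\tilde K\|_F\le Cx\sqrt p$. Finally,

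$$(I+R_U)^{-1}-(I+\tilde R_U)^{-1}=\big[(I+R_U)^{-1}K^{-1}\big](K-\tilde K)\big[\tilde K^{-1}(I+\tilde R_U)^{-1}\big].$$

Both brackets have norm at most $1+1/\kappa$, and the left side has Frobenius norm at least $h\sqrt{\delta p}$. ∎

**Lemma A.5** (Counting). *Suppose the chains are $\varepsilon$-separated, and let $\mathcal I\subset[0,2]$ be a fixed interval. It is overwhelmingly likely that at least $c|\mathcal I|p$ indices satisfy*

$$b_j\in\mathcal I\quad\text{and}\quad\big||\tilde b_j|-|b_j|\big|\ge\varepsilon/4.$$

*The constant in the count does not depend on $\varepsilon$ or $\mathcal I$.*

*Proof.* For regular $j$, the density of $b_j$ is bounded below on $[0,2]$. If $\varsigma_j\ge\varepsilon$, then given $b_j$, the event $||\tilde b_j|-|b_j||\le\varepsilon/2$ has probability at most $2/\sqrt{2\pi}<0.8$. Apply Lemma A.3 to a continuous function that vanishes off the stated event and equals one when $b_j$ is in the middle half of $\mathcal I$ and the difference is at least $\varepsilon/2$. ∎

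### A.2 The exact sampler

*Proof of Theorem 2.1.* Let $\bar g(H)=\int_0^Hg_\nu$. Since $g_\nu(\eta)\sim1/\eta$ at infinity, $\bar g(H)\sim\log H$ as $H\to\infty$ and $Z(m)\sim\log(1/m)$ as $m\to0$. The probability $\mathbb P(\eta\le H\mid m)$ increases in $m$, and is asymptotic to $\bar g(H)/\log(1/m)$ as $m\to0$. Put $H'=2H\xi_+/\xi_-$, and fix $H$ so large that

$$\bar g(H)/2-\bar g(H')/3\ge2.$$

Suppose that the chains are $\varepsilon$-separated, where $\varepsilon$ is a small constant. Apply Lemma A.5 with $\mathcal I=[0,\varepsilon^{3/2}]$. It gives $c\varepsilon^{3/2}p$ indices with

$$m_j\le\xi_+\varepsilon^3/2,\qquad\tilde m_j\ge\xi_-\varepsilon^2/32.$$

In particular $\bar d\ge c\varepsilon^{3/2}p$. For each of these indices,

$$\mathbb P(\tilde\eta_j^+\le H)-\mathbb P(\eta_j^+\le H')\ge1/\log(1/\varepsilon).$$

Apply Hoeffding's inequality to each chain separately. However Step 1 is coupled, it is overwhelmingly likely that at least $\delta p$ indices have $\tilde\eta_j^+\le H$ and $\eta_j^+>H'$, where $\delta=c\varepsilon^{3/2}/\log(1/\varepsilon)$. However Step 2 is coupled, these indices have $\tilde R_j^+\le\xi_+H$ and $R_j^+\ge2\xi_+H$.

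By Lemmas A.2 and A.4, the chains are $c\sqrt\delta$-separated at the next time, with $c$ independent of $\varepsilon$. Fix $\varepsilon$ so small that $c\sqrt\delta\ge\varepsilon$ and that $\varepsilon$-separation holds at time zero. Induction and a union bound finish the proof. ∎

*Proof of Theorem 2.2.* We use the decomposition of Bauerschmidt and Bodineau (2019), which Montanari and Wu (2024) applied to sparse regression.

*One coordinate.* For $a\in[1,2]$ and $h\in\mathbb R$, tilt the prior of a single pair $(b,\eta)$ by $e^{-ab^2/2+hb}$. Given $\eta$, we then have $b\sim\mathcal N(h/(a+R),1/(a+R))$. We need two bounds that are uniform in $a$ and $h$.

First, the density of $q=R/(a+R)$ is within constant factors of a multiple of $q^{s-1}(1-q)^{-1/2}e^{-h^2q/(2a)}$. So $\mathbb Eq\le C/(1+h^2)$, and $\mathrm{Var}\,b\le1+h^2\mathbb Eq\le v$ for a constant $v$.

Second, the $\eta$-chain has a spectral gap $c_1>0$. To see this, note that $g_\nu(\eta)\le1/\eta$ gives $\mathbb E[\eta^{1/4}\mid m]\le\Gamma(1/4)m^{-1/4}/Z(m)$. The left side decreases in $m$, and $Z(m)\to\infty$ at zero. So it is at most $\delta m^{-1/4}+C_\delta$ for every $\delta>0$. Also $\mathbb E[m^{-1/4}\mid\eta]\le C(1+\eta^{1/4})$. Thus $\eta^{1/4}$ satisfies a uniform geometric drift condition.

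On any set $\{\eta\le H\}$, with probability at least $1/2$ we have $m\in[m_-,m_+]$, where $m_\pm=C_H^{\pm1}(1+h^2)$. Since $m^sZ(m)$ is increasing, $p(\cdot\mid m)\ge(m_-/m_+)^sp(\cdot\mid m_+)$ on this interval. This is a uniform minorization. Drift and minorization give a geometric rate in total variation that depends only on their constants (Rosenthal, 1995). For a reversible chain, that rate bounds the operator norm on centered $L^2$ functions (Roberts and Tweedie, 2001).

*All coordinates.* Let $\varepsilon_*=\min(1,1/(4v))$, $a=1+\varepsilon_*$ and $B=aI-G$, so that $0\preceq B\preceq2\varepsilon_*I$. Under the posterior, set $\phi=B^{1/2}b+g$, with $g$ an independent standard Gaussian vector. Given $\phi$, the pairs $(b_j,\eta_j)$ are independent and have laws of the above form.

The negative log-density of $\phi$ has Hessian $I-B^{1/2}\mathrm{Cov}(b\mid\phi)B^{1/2}\succeq I/2$. For bounded $f=f(\eta)$, the Brascamp–Lieb inequality gives

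$$\mathrm{Var}\,\mathbb E[f\mid\phi]\le2\,\mathbb E\|B^{1/2}\mathrm{Cov}(b,f\mid\phi)\|^2\le\mathbb E\,\mathrm{Var}(f\mid\phi).$$

Given $\phi$, the $\eta$-chain is a tensor product of positive operators with gaps at least $c_1$. Therefore

$$\mathrm{Var}f\le2\,\mathbb E\,\mathrm{Var}(f\mid\phi)\le\frac2{c_1}\mathbb E\,\mathrm{Var}(f\mid\phi,b)=\frac2{c_1}\mathbb E\,\mathrm{Var}(f\mid b).$$

The last expectation is the Dirichlet form of the $\eta$-chain. ∎

### A.3 The slice sampler: preliminaries

From now on $y=0$ and $\xi$ is fixed. Differentiating (1) at fixed $V,W$ gives

$$d\log\eta^+=k'\,d\log\eta-k\,d\log m,\tag{7}$$

where

$$1-k=\frac{\int_0^1v^{s-1}e^{m\eta^+(1-v)}dv}{\int_0^1v^{s-1}e^{mT(1-v)}dv},\qquad k'=\frac{(1-k)\nu\eta}{1+\nu\eta-V^{1/s}}.$$

Thus $0<k\le\min(1,mT)$ and $0<k'<1-k$. Also $k\to1$ when $mT\to\infty$ with $W$ fixed. The map $(\eta,b)\mapsto\eta^+$ extends smoothly to $b=0$.

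Define $a_j$ by $\Omega_{jj}=1/(R_j+a_j)$. By the Schur complement formula, $a_j\in(0,1/\kappa]$ and $a_j$ does not depend on $R_j$. Put $\theta=\xi^{-1/10}$ and $\epsilon=2\xi^{-1/30}$, and assume Lemma A.1(iii) for this $\theta$. Call a chain *quiet* if at most $\theta p$ of the $R_j$ are below $1/\theta$.

**Lemma A.6.** *For large $\xi$, each chain is overwhelmingly likely to be quiet at each time. Moreover, if at most $2\theta p$ of the $R_j$ are below $1/\theta$, then for all $j$*

$$\|F\|\le\epsilon,\qquad\|F_{\cdot j}\|\le\epsilon S_{jj},\qquad|a_j-1|\le\epsilon.$$

*Proof.* Here $\mathcal L\propto(\det M)^{-1/2}\in[e^{-\Phi/2},1]$. A state that is not quiet has $\Phi\ge\theta^2p/2$. Apply (4) and (5) with $\mathcal A=\{\Phi\le\theta^2p/8\}$. The resulting bound is $2\exp(C\xi^{-1/4}p-\theta^2p/32)$, with $C$ independent of $\xi$. This suffices because $\theta^2=\xi^{-1/5}$.

For the second claim, split $F$ into blocks according to whether $R_j<1/\theta$. This gives $\|F\|\le\theta^{1/3}+3\sqrt\theta/\kappa\le\epsilon$. The same bound holds for the matrix $F^{(j)}$ obtained by setting $R_j=0$. Now use $\|F_{\cdot j}\|\le S_{jj}\|F^{(j)}\|$ and $1/a_j=[(I+F^{(j)})^{-1}]_{jj}$. ∎

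### A.4 The slice sampler: lower bounds

*Proof of Theorem 3.1(a).* Suppose the chains are $\varepsilon$-separated, with $\varepsilon\le1$. Lemma A.5 with $\mathcal I=[1,2]$ gives $cp$ indices with $m_j\in[\xi/2,2\xi]$ and $|m_j-\tilde m_j|\ge c\varepsilon$. Fix one of them.

With probability at least $c$, the shared $V$ makes $T,\tilde T\ge7$. The two truncated Gamma densities $f,\tilde f$ then have an affine log-ratio on $(0,7)$, with slope at least $c\varepsilon$ in absolute value. Consider the two pairs of intervals $\{[0,1],[2,3]\}$ and $\{[4,5],[6,7]\}$. One pair lies on a single side of the zero of this affine function, at distance at least $1/2$ from it. On that pair, $f-\tilde f$ has constant sign and $|f-\tilde f|\ge c\varepsilon f$. So one of the unnormalized residuals gives mass at least $c\varepsilon$ to each of the two intervals.

The other residual is drawn independently, and each of its values is at distance at least $1/2$ from one of the intervals. Hence

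$$\mathbb P\big(\min(\eta_j^+,\tilde\eta_j^+)\le7,\ |\eta_j^+-\tilde\eta_j^+|\ge1/2\big)\ge c\varepsilon.\tag{8}$$

The components are updated independently. By Hoeffding's inequality and Lemmas A.2 and A.4, the chains are overwhelmingly likely to be $c\sqrt\varepsilon$-separated at the next time, with $c$ independent of $\varepsilon$. Take $\varepsilon$ small and argue by induction. ∎

For part (b), we first study one Horseshoe coordinate in the limit $\xi\to\infty$. For $x>0$, let $q=q(x)=x/(1+x)$ and $x^+=2(1+x)\mathsf E/z^2$, where $\mathsf E$ is standard exponential and $z$ is an independent standard Gaussian. Define

$$Qw(x)=\mathbb E\big[w(x^+)\{q^2+q(1-q)/z^2\}\big].$$

**Lemma A.7.** *There are $\rho>1$ and a nonzero, continuous, compactly supported $w:(0,\infty)\to[0,1]$ with $Qw\ge\rho w$.*

*Proof.* The kernel $P$ of $x\mapsto x^+$ has density $\frac12(1+x)^{1/2}(1+x+x^+)^{-3/2}$. It is reversible for the infinite measure $\varpi(dx)=(1+x)^{-1/2}dx$. For $w\ge0$,

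$$\mathbb E[w(x^+)/z^2]=\frac1{2(1+x)}\int\Big(1+\frac v{1+x}\Big)^{-1/2}w(v)\,dv\ge\frac{\varpi(w)}{2(1+x)}.$$

With $Q_0=q^2P$, it follows that $Qw\ge Q_0w+\frac1{27}\varpi(w)\mathbf 1_{[1,2]}$.

Take a nonzero continuous $w_*$ with $0\le w_*\le\mathbf 1_{[1,2]}$, and let $(x_i)$ be the chain with kernel $P$. By reversibility,

$$\varpi(Q_0^iw_*)=\int w_*(x)\,\mathbb E_x\big[q(x_1)^2\cdots q(x_i)^2\big]\,\varpi(dx).$$

Since $\mathbb E\log(2\mathsf E/z^2)=2\log2>0$, the chain grows geometrically, and $\prod_{i\ge1}q(x_i)^2>0$ almost surely. So $\varpi(Q_0^iw_*)\ge c_1>0$ for all $i\ge0$.

Choose an integer $N\ge216/c_1$, and $\rho>1$ with $\rho^N\le2$. By monotone convergence, there is a continuous, compactly supported $\chi$ with values in $[0,1]$ such that $\varpi((\chi Q_0)^iw_*)\ge c_1/2$ for $i<N$. Set

$$w=\sum_{i=0}^{N-1}\rho^{-i}(\chi Q_0)^iw_*.$$

Then $\varpi(w)\ge54$, so $Qw\ge\rho(w-w_*)+2w_*\ge\rho w$. Finally, divide $w$ by its maximum. ∎

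We next isolate one coordinate of the standard draw. Fix $j$, and let $v=((G+R)_{-j,-j})^{-1}G_{-j,j}$ and $e=X_j-X_{-j}v$. Then $R_kv_k=X_k^Te$ for $k\ne j$, and $a_j=X_j^Te$. Block elimination in (2) gives

$$b_j=\frac{\sqrt{R_j}\,r_j+x_j}{R_j+a_j},\qquad x_j=-e^Tr'-\sum_{k\ne j}\sqrt{R_k}\,v_kr_k.\tag{9}$$

Here $\mathrm{Var}\,x_j=a_j$, and $(x_j,\tilde x_j)$ is independent of $r_j$. Let $\psi_j^2=\mathrm{Var}(x_j-\tilde x_j)$.

**Lemma A.8.** *Let $\varepsilon_0>0$. If $\xi$ is large and both chains are quiet, then for all $j$*

$$|a_j-1|\le\varepsilon_0,\qquad\psi_j\le\varepsilon_0,\qquad|a_j-\tilde a_j|\le\varepsilon_0\psi_j.\tag{10}$$

*Proof.* The constants here do not depend on $\xi$. The first bound is in Lemma A.6. The second follows from $\mathrm{Var}(x_j+X_j^Tr')=G_{jj}-a_j\le2\epsilon$, applied to both chains.

For the third, let $U=\{k\ne j:\min(R_k,\tilde R_k)<1/\theta\}$. We have

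$$\psi_j^2=\|e-\tilde e\|^2+\sum_{k\ne j}\big(R_k^{1/2}v_k-\tilde R_k^{1/2}\tilde v_k\big)^2$$

and

$$v_k-\tilde v_k=\big(R_k^{-1/2}+\tilde R_k^{-1/2}\big)\big(R_k^{1/2}v_k-\tilde R_k^{1/2}\tilde v_k\big)-\frac{X_k^T(e-\tilde e)}{(R_k\tilde R_k)^{1/2}}.$$

So the part of $v-\tilde v$ outside $U$ has norm at most $C\sqrt\theta\,\psi_j$. Hence $e-\tilde e$ is within $C\sqrt\theta\,\psi_j$ of the span of $X_U$. By Lemma A.1(iii), the projection of $X_j$ on that span has norm at most $C\theta^{1/3}$. Therefore $|a_j-\tilde a_j|=|X_j^T(e-\tilde e)|\le C\theta^{1/3}\psi_j$. ∎

Take $w$ and $\rho$ from Lemma A.7. For $\varepsilon_0\in(0,1)$, put $\zeta=2-\varepsilon_0$ and

$$\Delta_j=\log(\tilde R_j/R_j),\qquad f_j=w(R_j)\min(1,|\Delta_j|)^\zeta.$$

**Lemma A.9** (Expansion). *There is a universal $\varepsilon_0$ such that the following hold when $V$ and $W$ are shared.*

*(i) If $\nu\le1+\varepsilon_0$, $\xi\ge1/\varepsilon_0$, $|\Delta_j|\le\varepsilon_0$, and (9)–(10) hold, then $\mathbb Ef_j^+\ge\rho^{1/2}f_j$.*

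*(ii) If $j$ is regular and $\varsigma_j\ge\varepsilon$ for some $\varepsilon\le1$, then $\mathbb Ef_j^+\ge c\varepsilon^\zeta$, with $c$ independent of $\varepsilon$.*

*Proof.* We drop the index $j$.

(i) Suppose the claim fails along a sequence $\varepsilon_0\to0$. Then $R\in\operatorname{supp}w$ and $\Delta\ne0$. Put $h=(\Delta^2+\psi^2)^{1/2}$. Pass to a subsequence along which $R\to R_*$ and $(\Delta,\psi)/h\to(c_1,c_2)$.

With independent standard Gaussians $r,g,g'$, write

$$x=\sqrt a\,g,\qquad\tilde x=x+\psi\big(\omega g+\sqrt{1-\omega^2}\,g'\big),$$

taking $\omega=0$ if $\psi=0$. Since $\tilde a-a=2\sqrt a\,\psi\omega+\psi^2$, (10) forces $\omega\to0$ and $(\tilde a-a)/h\to0$.

Let $q=q(R_*)$, $z=\sqrt q\,r+\sqrt{1-q}\,g$ and $z'=\sqrt{1-q}\,r-\sqrt q\,g$. Almost surely, $b$ and $\tilde b$ tend to $z/\sqrt{1+R_*}$, and $mT\to\infty$ in both chains. So $R^+\to2(1+R_*)\mathsf E/z^2$, with $\mathsf E=-\log(1-W)$. Integrating (7) between the two states gives

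$$\Delta^+=o(1)\Delta-(1+o(1))\log(\tilde b^2/b^2).$$

Expanding (9) to first order, we obtain almost surely

$$\frac{\Delta^+}h\to c_1\Big(q-\sqrt{q(1-q)}\,\frac{z'}z\Big)-2c_2\sqrt{1-q}\,\frac{g'}z.$$

Divide $\mathbb Ef^+<\rho^{1/2}f$ by $h^\zeta$ and apply Fatou's lemma. The result is

$$c_1^2\,Qw(R_*)+4c_2^2(1-q)\,\mathbb E[w(R_*^+)/z^2]\le\rho^{1/2}c_1^2\,w(R_*).$$

The expectation is positive. Also $Qw>\rho^{1/2}w$ everywhere, since $Qw\ge\rho w$ and $Qw>0$. As $c_1^2+c_2^2=1$, this is a contradiction.

(ii) The mean of $w(R^+)$ is positive and continuous in $(R,\mathrm{Var}\,b)$, which ranges over a compact set. So $\mathbb P(w(R^+)\ge c_3)\ge c_3$ for some $c_3>0$. Choose a compact box in $(0,\infty)\times(0,1)^2$ that contains $(|\tilde b|,V,W)$ with probability at least $1-c_3/4$.

On this box, (7) shows that the derivative of $\log\tilde R^+$ in $|\tilde b|$ is at most $-c$. Given $(b,V,W)$, the values of $\tilde b$ in the box for which $|\Delta^+|\le c_4\varepsilon$ thus have Lebesgue measure at most $Cc_4\varepsilon$. The conditional density of $\tilde b$ is at most $1/\varepsilon$. For small $c_4$ it follows that $f^+\ge c_3(c_4\varepsilon)^\zeta$ with probability at least $c_3/2$. ∎

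*Proof of Theorem 3.1(b).* Set $\nu_0=1+\varepsilon_0$, and let $\delta$ be a small constant. Suppose that at some time $t\ge1$ the events of Lemmas A.2 and A.6 hold and $\sum_jf_j\ge\delta p$. We show that $\sum_jf_j^+\ge\delta p$ is overwhelmingly likely.

At least $\delta p/2$ indices have $R_j\in\operatorname{supp}w$ and $|\Delta_j|\ge\delta/2$. By Lemma A.4, the chains are $c(\delta)$-separated. As in part (a), it is overwhelmingly likely that (8) holds for $cp$ independent components. Then $d>d_0$, so the coupling shares $V$ and $W$. It therefore suffices to analyze that update.

Call $j$ *saturated* if $w(R_j)>0$ and $|\Delta_j|>\varepsilon_0$. There are two cases.

- Suppose fewer than $(1-\rho^{-1/4})\delta p$ indices are saturated. The other indices with $w(R_j)>0$ contribute at least $\rho^{-1/4}\delta p$ to $\sum f_j$. By Lemmas A.8 and A.9(i), they contribute at least $\rho^{1/4}\delta p$ to $\sum\mathbb Ef_j^+$.
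- Otherwise, Lemma A.4 shows that the chains are $c\sqrt\delta$-separated, with $c$ independent of $\delta$. By Lemma A.9(ii), regular indices contribute at least $c\delta^{\zeta/2}p$ to $\sum\mathbb Ef_j^+$. Since $\zeta<2$, this exceeds $2\delta p$ for small $\delta$.

In both cases the contributing pairs $(R_j,\tilde R_j)$ lie in a fixed compact set. The functions $\mathbb E[f_j^+\mid b_j,\tilde b_j]$ are therefore equicontinuous. Lemma A.3, followed by Hoeffding's inequality for the uniforms, gives the claim.

At time zero the chains are $c$-separated. So $d>d_0$ is overwhelmingly likely, and the argument of the second case starts the induction. A union bound over time finishes the proof. ∎

### A.5 The slice sampler: upper bounds

We contract a weighted path metric, in the manner of Steinsaltz (1999). Here the constants $C$ do not depend on $\xi$. Let $\gamma=3/4$ in case (c) and $\gamma=12/25$ in case (d). Put

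$$\mathcal V(\eta)=\eta^{-\gamma}+\eta^{1/4},\qquad\mathcal W=w_0+\mathcal V.$$

**Lemma A.10** (One coordinate). *Let $\alpha\in(0,1]$, and apply (1) with $m=z^2/(2(\eta+\alpha))$, where $z$ is standard Gaussian. Let $q=\eta/(\eta+\alpha)$. Put $\omega^2=q(1-q)$ in case (c) and $\omega=0$ in case (d). There are $w_0\ge1$ and $\rho<1$ such that, for all $\eta>0$:*

*(i) $\mathbb E\mathcal V(\eta^+)\le\rho\mathcal V(\eta)+C$;*

*(ii) $\mathbb E[\mathcal W(\eta^+)k^2(1+z^{-2})]\le C(\alpha^{-\gamma-1/25}+\eta)$;*

*(iii) $\mathbb E[\mathcal W(\eta^+)\{(k+k')^2+\omega^2k^2/z^2\}]\le\rho\mathcal W(\eta)$, provided $\alpha$ is small enough.*

*Proof.* We have $(V^{-1/s}-1)/\nu\le T\le(1+\eta)V^{-1/s}$. Treating $mT\le1$ and $mT>1$ separately gives

$$\mathbb E[(\eta^+)^{-\gamma}\mid m,T]\le\frac{\Gamma(s-\gamma)}{\Gamma(s)}m^\gamma+CT^{-\gamma}.\tag{11}$$

Hence $\mathbb E(\eta^+)^{-\gamma}\le M_\gamma(\eta+\alpha)^{-\gamma}+C$, where

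$$M_\gamma=\frac{\Gamma(1/2+\gamma)\Gamma(s-\gamma)}{\Gamma(1/2)\Gamma(s)}.$$

This function of $\gamma$ is strictly log-convex and equals one at $0$ and $\nu/2$, so $M_\gamma<1$. It also decreases in $s$, so $M_{3/4}\le2^{-1/2}$ when $\nu\ge2$.

As $\eta\to\infty$, the triple $(m\eta,mT,m\eta^+)$ converges almost surely, uniformly in $\alpha$. Its limit $(x_1,x_2,x_3)$ has density proportional to

$$x_1^{s-1/2}x_3^{s-1}e^{-x_1-x_3}\,x_2^{-s-1}/\Gamma_s(x_2)\qquad\text{on }\{x_1,x_3<x_2\}.$$

Multiplying by $(x_3/x_1)^{1/2}$ exchanges the roles of $x_1$ and $x_3$. So $\mathbb E(x_3/x_1)^{1/2}=1$, and $\mathbb E(x_3/x_1)^{1/4}<1$ by Jensen's inequality. Since $\eta^+\le T$, dominated convergence gives $\mathbb E(\eta^+)^{1/4}\le\rho\eta^{1/4}+C$. This proves (i).

Next use (11), $\eta^+\le T$ and $k^2\le(mT)^{13/25}$. They give

$$\mathbb E\frac{\mathcal W(\eta^+)k^2}{z^2}\le\frac{\Gamma(s-\gamma)}{\Gamma(s)}\,\mathbb E\frac{m^\gamma\min(1,mT)}{z^2}+\frac{Cw_0(1+\eta)^{77/100}}{(\eta+\alpha)^{13/25}}.\tag{12}$$

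In case (c), the first term is at most $2M_{3/4}(\eta+\alpha)^{-3/4}$. In case (d), it is absorbed by the second term, because $\min(1,mT)\le(mT)^{1/25}$. This proves (ii).

For (iii) in case (c), the terms that contain $M_{3/4}$ total at most

$$2^{-1/2}q^{3/4}\{1+2q(1-q)\}\eta^{-3/4}\le0.85\,\eta^{-3/4}.$$

Here we used $q^{3/4}\{1+2q(1-q)\}\le(1+3q)/4+2q(1-q)<6/5$. Since $\omega^2\le\alpha/(\eta+\alpha)$, the last term of (12) contributes at most $Cw_0\alpha^{23/100}\mathcal V(\eta)$. In both cases, the left side of (iii) is thus at most

$$w_0\,\mathbb E(k+k')^2+\rho_1\mathcal V(\eta)+C_1+Cw_0\alpha^{23/100}\mathcal V(\eta),$$

where $\rho_1<1$ and $C_1$ do not depend on $w_0$.

We always have $k+k'<1$. On the compact set where $\mathcal V\le2C_1/(1-\rho_1)$ and $\alpha\in[0,1]$, continuity gives $\mathbb E(k+k')^2\le1-c$. Take $w_0\ge C_1/c$. The first three terms are then at most $w_0+\frac{1+\rho_1}2\mathcal V$ for every $\eta$. Since $\mathcal V\ge1$, (iii) follows for small $\alpha$. ∎

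Define $\phi(\eta)=\int_1^\eta\mathcal W(x)^{1/2}\,dx/x$, applied componentwise to vectors.

**Lemma A.11** (Contraction). *In cases (c) and (d), let $\xi$ be large and both chains quiet. Draw $(b,\tilde b)$ by CRN, and share $V$ and $W$. Then, for some $\rho<1$,*

$$\mathbb E\|\phi(\eta^+)-\phi(\tilde\eta^+)\|^2\le\rho\|\phi(\eta)-\phi(\tilde\eta)\|^2,\qquad\mathbb E\,d\le Cp\,\|\phi(\eta)-\phi(\tilde\eta)\|^{1/2}.$$

*Proof.* Join the two states by a straight line in the coordinates $\phi$. Along it, at most $2\theta p$ of the $R_j$ are below $1/\theta$, so Lemma A.6 applies. Use dots for derivatives along the line, and put $D_j=\dot\eta_j/\eta_j$ and $z_j=b_j/\sqrt{\Omega_{jj}}$. Coordinate $j$ is as in Lemma A.10, with $\alpha=a_j/\xi\in[1/(2\xi),2/\xi]$ and $q_j=R_j\Omega_{jj}$.

We claim that

$$-2\dot b_j/\sqrt{\Omega_{jj}}=D_j(q_j'z_j+\omega_jz_j')+e_j,\qquad\mathrm{Var}\,e_j\le8\|Y_{j\cdot}\|^2.\tag{13}$$

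Here $q_j'\in[0,1]$, the vector $(z_j,z_j',e_j)$ is centered Gaussian, and $z_j'$ is standard and independent of $z_j$. The matrix $Y$ has the form

$$Y=\sum_{i+l\ge1}c_{il}F^iD'F^l,$$

with $|c_{il}|\le1$ and $D'$ diagonal, $|D'_{jj}|\le|D_j|$.

For the standard draw, $-2\dot b=\Omega R^{1/2}\mathrm{Diag}(D)g$, where $g=2R^{1/2}b-r$. Direct calculation gives $\mathrm{Cov}(g)=I$ and $\mathrm{Cov}(g_j,z_j)=\sqrt{q_j}$. The diagonal term of $\Omega$ yields the first part of (13), with $q_j'=q_j$. Since $\Omega=S(I+F)^{-1}S$, the off-diagonal terms satisfy the variance bound with $Y=F(I+F)^{-1}\mathrm{Diag}(D)$.

For the symmetric draw, take $q_j'=R_j/(1+R_j)$ and $D'=\mathrm{Diag}(q_j'D_j)$. Then $\dot b=-\frac12D'b+SYr$, where $Y$ is the derivative of $(I+F)^{-1/2}$. The binomial series and $\dot F=-\frac12(D'F+FD')$ give the stated form. This proves the claim.

Every term of $Y$ contains $FD'$ or $D'F$, and $\|S^{-1}F\|\le1/\kappa$. So Lemma A.6 gives

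$$\|Y\|_F^2\le C\epsilon^2\sum_j\frac{D_j^2}{1+R_j},\qquad\|S^{-1}Y\|_F^2\le C\|D\|^2.$$

By (7), the derivative of $\log\eta_j^+$ is

$$D_j^+=D_j\big(k_j'+k_jq_j'+k_j\omega_jz_j'/z_j\big)+k_je_j/z_j.$$

Lemma A.10(iii) controls the first term. For the second, use $\mathbb E[e_j^2\mid z_j]\le(1+z_j^2)\mathrm{Var}\,e_j$, Lemma A.10(ii), and $1/(1+R_j)\le(\xi\eta_j)^{-\gamma}$. They give

$$\mathbb E\sum_j\mathcal W(\eta_j^+)\frac{k_j^2e_j^2}{z_j^2}\le C\sum_j\Big(\xi^{\gamma+1/25}+\frac{R_j}\xi\Big)\|Y_{j\cdot}\|^2\le C\xi^{-2/75}\sum_j\mathcal W(\eta_j)D_j^2.$$

For large $\xi$, Minkowski's inequality yields $\mathbb E\sum_j\mathcal W(\eta_j^+)(D_j^+)^2\le\rho\sum_j\mathcal W(\eta_j)D_j^2$ with $\rho<1$. Integrating along the line proves the first bound.

For the second bound we may assume that $x=\|\phi(\eta)-\phi(\tilde\eta)\|\le1$. Then $\|D\|\le x$, and $\Omega_{jj}$ varies by a bounded factor along the line. So (13) gives $\mathbb E(b_j-\tilde b_j)^2\le Cx^2\Omega_{jj}$. Splitting on the event $|z_j|\le\sqrt x$ gives

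$$\mathbb E\min\big(1,|\log(m_j/\tilde m_j)|\big)\le C\sqrt x.$$

Let $Z(m,T)=\int_0^Tv^{s-1}e^{-mv}dv$. The two truncated Gamma laws have overlap at least $Z(m\vee\tilde m,T\wedge\tilde T)/Z(m\wedge\tilde m,T\vee\tilde T)$. The function $\log Z$ is $s$-Lipschitz in each of $\log m$ and $\log T$, and $|\log(T/\tilde T)|\le x$. A union bound over the components finishes the proof. ∎

*Proof of Theorem 3.1(c) and (d).* The function $\mathcal V$ has a finite prior mean, and $\phi^2\le C\mathcal V$. Lemma A.10(i) applies to every coordinate in every state, since $a_j/\xi\le1/(\kappa\xi)\le1$. Therefore $\mathbb E\|\phi(\eta)-\phi(\tilde\eta)\|^2\le Cp$ at all times.

Call an iteration with $d\le d_0$ an *attempt*. From a fixed time $t\ge1$, run an auxiliary pair that always shares $V$ and $W$. It agrees with the actual pair until the next attempt, and each of its chains is a copy of the sampler. By Lemmas A.6 and A.11 and Markov's inequality, the probability of no attempt during $t,\dots,t+\ell$ is at most

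$$Cd_0^{-1}p\,(p\rho^\ell)^{1/4}+2(\ell+1)e^{-cp}.$$

This is at most $1/p$ for some $\ell=O(\log p)$.

So each of $N$ consecutive blocks of that length contains an attempt, except with probability $N/p$. Each attempt fails with conditional probability at most $d_0$. A success gives $\eta=\tilde\eta$, and CRN in Step 4 then gives $b=\tilde b$. ∎
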